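# Worst-case Estimation of All Targets by a Single Kalman-type Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study state estimation in a worst-case setting where the target, an arbitrary sequence of linear combinations of the state, is hidden from the filter. The aim is to do almost as well, on every target, as the $H_\infty$ filter designed for that target. For every time-varying model with $n$ states, we construct one recursive filter of order $2n$ whose worst-case gain is at most $75\sqrt n$ times the optimal gain, for all targets simultaneously. The factor does not depend on the horizon, and no stability or detectability is assumed. We prove that no filter, even a nonlinear one, can guarantee a factor below $\sqrt n$, and that the Kalman filter itself can lose a factor arbitrarily close to $2n$.

## I. Introduction

Much of the usefulness of the Kalman filter (KF) comes from the fact that one state estimate serves every purpose. Under Gaussian noise, $L\hat x_t$ is the minimum variance estimate of $Lx_t$ for every matrix $L$ [1]. This property is lost in the worst-case theory. The Riccati recursion of the $H_\infty$ filter contains $L$, so each target needs its own filter [2], [3]. The same holds for regret-optimal filters [4], [5]. The smoother is worst-case optimal for all targets at once, but it is not causal.

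Worst-case analyses of the KF have concentrated on one particular target, the output. Hassibi and Kailath [6] bounded the energy gain to the output error. Yasini and Pelckmans [7] viewed the KF as a player in an online game and bounded its prediction loss against drifting comparators. They asked for extensions to arbitrary linear combinations of the state, to time-varying models, and to dimensions exceeding the horizon. Later work on online prediction, such as [8], [9], again concerns outputs, while [10] studies state estimation for an unknown model under Gaussian noise.

In this note, we ask how much worst-case performance must be given up if one causal state estimate is to serve all targets. We show that the answer is a factor $\Theta(\sqrt n)$ in the gain. The KF does not attain this order. It is attained by correcting the KF with a second recursion driven by its innovations.

Subsection A sets up the problem and the algorithm, and Subsection B relates them to known results. Section II proves the upper bound, and Section III the matching lower bound. Section IV gives an example on which the KF fails. Section V concludes the paper.

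### A. Problem Formulation

The game is played in trials $t=0,\dots,T-1$. The player knows matrices $A_t\in\mathbb R^{n\times n}$, $C_t\in\mathbb R^{p\times n}$ and weights $\Sigma_0\succ0$, $V_t\succ0$, $Q_t\succeq0$, with $A_tA_t^\top+Q_t\succ0$. The environment chooses a vector $d=(d_0,\{v_t\},\{w_t\})$, which determines the comparator and the observations by
$$
\bar x_0=\Sigma_0^{1/2}d_0,\qquad \bar x_{t+1}=A_t\bar x_t+Q_t^{1/2}w_t,\qquad y_t=C_t\bar x_t+V_t^{1/2}v_t. \tag{1}
$$
We write $\|x\|_M^2=x^\top Mx$. When $Q_t\succ0$, (1) is no assumption on the data. Every pair of sequences $\{y_t\},\{\bar x_t\}$ arises in this way, and $\|d\|^2$ is the sum of $\|\bar x_0\|^2_{\Sigma_0^{-1}}$, the comparator's loss $\sum_t\|y_t-C_t\bar x_t\|^2_{V_t^{-1}}$, and its drift $\sum_t\|\bar x_{t+1}-A_t\bar x_t\|^2_{Q_t^{-1}}$.

A *target* is any sequence $L=\{L_t\}$ of matrices with $n$ columns. An estimator computes $\hat z_t$ as an arbitrary function of $y_0,\dots,y_{t-1}$. Its *gain* is the least $\gamma$ such that
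$$
\sum_{t=0}^{T-1}\|L_t\bar x_t-\hat z_t\|^2\le\gamma^2\|d\|^2\qquad\text{for all }d .
$$
Let $\gamma_*(L)$ be the infimum of the gain over all estimators, which may depend on $L$. A filter is *target-blind* if it computes a state estimate $x_t^\circ$ from the model and $y_0,\dots,y_{t-1}$ alone. It answers every target by $\hat z_t=L_tx_t^\circ$.

The KF starts from $\hat x_0=0$. With $\Omega_t=C_t\Sigma_tC_t^\top+V_t$ and $K_t=A_t\Sigma_tC_t^\top\Omega_t^{-1}$, it updates
$$
\hat x_{t+1}=A_t\hat x_t+K_t(y_t-C_t\hat x_t),\qquad
\Sigma_{t+1}=A_t(\Sigma_t^{-1}+C_t^\top V_t^{-1}C_t)^{-1}A_t^\top+Q_t . \tag{2}
$$
All $\Sigma_t$ are positive definite. Define
$$
F_t=\Sigma_{t+1}^{-1/2}(A_t-K_tC_t)\Sigma_t^{1/2},\qquad H_t=\Omega_t^{-1/2}C_t\Sigma_t^{1/2},\qquad \Phi(s,t)=F_{s-1}\cdots F_t,
$$
with $\Phi(t,t)=I$. For a sequence $h=\{h_t\}$ in $\mathbb R^n$, put
$$
h_{[a,b]}=\sum_{t=a}^b\Phi(b,t)h_t .
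$$
Time indices range over $\{0,\dots,T-1\}$ unless stated otherwise, and empty sums are zero.

The filter is designed offline by minimizing $\rho$ over matrices $M_s\succeq0$ and numbers $\beta_{ab}\ge0$, $a\le b$, subject to
$$
R_t:=\sum_{s\ge t}\Phi(s,t)^\top(M_s-H_s^\top H_s)\Phi(s,t)\succeq0\qquad\text{for all }t, \tag{3a}
$$
$$
\sum_s\|h_{[0,s]}\|_{M_s}^2\le\sum_{a\le b}\beta_{ab}\|h_{[a,b]}\|^2\qquad\text{for all }h, \tag{3b}
$$
$$
\sum_{(a,b):\,a\le t\le b}\beta_{ab}\le\rho\qquad\text{for all }t. \tag{3c}
$$
Condition (3b) is one linear matrix inequality of size $nT$. Thus (3) is a semidefinite program of size polynomial in $n$ and $T$, and no target appears in it.

**Algorithm 1: Corrected Kalman filter**

*Require:* a feasible point of (3). Set $\hat x_0=\kappa_0=0$.

For $t=0,1,\dots,T-1$:

1. The player outputs $x_t^\circ=\hat x_t-\Sigma_t^{1/2}R_t\kappa_t$.
2. The player receives $y_t$ and forms $e_t=\Omega_t^{-1/2}(y_t-C_t\hat x_t)$.
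3. The player updates $\hat x_t$ by (2) and sets, with $\dagger$ the pseudoinverse,
$$
q_t=(R_t+H_t^\top H_t)^\dagger(R_t\kappa_t+H_t^\top e_t),\qquad\kappa_{t+1}=F_tq_t .
$$

**Remark 1.** The choice $M_t=H_t^\top H_t$ gives $R_t=0$ and recovers the KF.

**Remark 2.** Targets may change with time. They include the error at one instant, the error on any window, and predictions at arbitrary test inputs. The bound below holds for all $L$ and $d$, so the target may be chosen after the filter has run.

### B. Relation to the State-space $H_\infty$ Estimation

The number $\gamma_*(L)$ is the optimal attenuation level of finite-horizon $H_\infty$ estimation [3]. It is given by Arveson's distance formula [11], [12], recalled in Lemma 1.

Standard tools give partial answers to our question. Apart from the smoothing error, the KF error is a triangular operator applied to the innovations. Triangular truncation [13] therefore bounds its gain by $O(\log T)\gamma_*$. For a time-invariant model and target in steady state, the Hankel singular value bound of [14] gives $O(n)\gamma_*$. In general, this operator is a discrete Hardy operator with matrix weights; see [15] for such inequalities.

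If only constant targets are admitted, John's ellipsoid argument [16] yields a factor $\sqrt n$. One maximizes $\det(L^\top L)$ subject to $\gamma_*(L)\le1$ and uses the $H_\infty$ filter for the maximizer. For target sequences, the same argument gives only $\sqrt{nT}$. We know of no earlier guarantee for all target sequences that is independent of $T$ and sublinear in $n$.

Three ideas in the proof come from elsewhere. Measuring time by accumulated energy follows Christ and Kiselev [17]. Selecting vectors that double a determinant is familiar from online row sampling [18]. Combining triangular decompositions across scales is modelled on Pisier's interpolation theorem [19]. We prove the versions that we need.

## II. Analysis

We first show that every feasible point of (3) certifies a bound for all targets. We then prove that the optimal value of (3) is $O(n)$.

Let $\mathcal N_s$ be the subspace of vectors $d$ for which $y_0=\dots=y_{s-1}=0$. The next formula is classical.

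**Lemma 1.** *For every target,*
$$
\gamma_*(L)^2=\max_s\ \max_{d\in\mathcal N_s,\ \|d\|\le1}\ \sum_{t\le s}\|L_t\bar x_t\|^2 .
$$

*Proof:* If $d\in\mathcal N_s$, any estimator produces the same $\hat z_0,\dots,\hat z_s$ on $d$ and on $-d$. The average of the two losses is at least $\sum_{t\le s}\|L_t\bar x_t\|^2$. This proves "$\ge$".

For the converse, let $G$ be the map $d\mapsto\{L_t\bar x_t\}$. Apply Lemma 6 in the Appendix to the subspaces $\mathcal N_s$ and the blocks $t\le s$. It gives a matrix $\Theta$ whose squared norm is the right-hand side, such that block row $s$ of $G-\Theta$ vanishes on $\mathcal N_s$. That row is then a linear function of $y_0,\dots,y_{s-1}$. Hence $G-\Theta$ is an estimator with error $\Theta d$. $\Box$

Define matrices $E_t,N_t$ by $E_td=\Sigma_t^{-1/2}(\bar x_t-\hat x_t)$ and $N_td=e_t$. The usual covariance identities of the KF [1], obtained by regarding $d$ as standard Gaussian, read
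$$
N_sN_t^\top=\delta_{st}I,\qquad N_sE_t^\top=0\ \ (s<t),\qquad
E_sE_t^\top=\Phi(s,t),\quad N_sE_t^\top=H_s\Phi(s,t)\ \ (s\ge t). \tag{4}
$$
These are identities between matrices, so using them assumes nothing about $d$. They imply
$$
\|F_t\|\le1,\qquad\sum_{s\ge t}\Phi(s,t)^\top H_s^\top H_s\Phi(s,t)\preceq I. \tag{5}
$$
Also, $d\in\mathcal N_s$ exactly when $e_0=\dots=e_{s-1}=0$. In that case $\bar x_t=\Sigma_t^{1/2}E_td$ for $t\le s$.

**Lemma 2.** *For every feasible point of (3) and every target $L$, Algorithm 1 has gain at most $\sqrt{1+\rho}\,\gamma_*(L)$.*

*Proof:* Write $\gamma=\gamma_*(L)$ and decompose $d=d'+\sum_sN_s^\top e_s$. Then $d'$ produces zero observations, and $\|d\|^2=\|d'\|^2+\|e\|^2$. By (4),
$$
\bar x_t-x_t^\circ=\Sigma_t^{1/2}(E_td'+\eta_t),\qquad
\eta_t=R_t\kappa_t+\sum_{s\ge t}\Phi(s,t)^\top H_s^\top e_s .
$$
Lemma 1 gives
$$
\sum_t\|L_t\Sigma_t^{1/2}E_td'\|^2\le\gamma^2\|d'\|^2. \tag{6}
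$$

Put $R_T=0$ and $\eta_T=0$. By (3a), $R_t+H_t^\top H_t=M_t+F_t^\top R_{t+1}F_t$. Since $R_t\succeq0$, the vector $R_t\kappa_t+H_t^\top e_t$ lies in the range of this matrix. Therefore
$$
(M_t+F_t^\top R_{t+1}F_t)q_t=R_t\kappa_t+H_t^\top e_t . \tag{7}
$$
This says that $\eta_t=F_t^\top\eta_{t+1}+M_tq_t$. Multiplying (7) by $q_t^\top$ and applying the Cauchy–Schwarz inequality also gives
$$
\|q_t\|^2_{M_t}+\|\kappa_{t+1}\|^2_{R_{t+1}}\le\|\kappa_t\|_{R_t}^2+\|e_t\|^2 .
$$
Consequently,
$$
\eta_t=\sum_{s\ge t}\Phi(s,t)^\top M_sq_s,\qquad\sum_s\|q_s\|_{M_s}^2\le\|e\|^2. \tag{8}
$$

For $x\in\mathbb R^n$, the vector $E_b^\top x$ belongs to $\mathcal N_b$ and has norm $\|x\|$. By Lemma 1 and (4),
$$
\sum_{t\le b}\|L_t\Sigma_t^{1/2}\Phi(b,t)^\top x\|^2\le\gamma^2\|x\|^2 .
$$
Take any sequence $g$ and set $h_t=\Sigma_t^{1/2}L_t^\top g_t$. Taking adjoints in the last inequality yields
$$
\|h_{[a,b]}\|^2\le\gamma^2\sum_{t=a}^b\|g_t\|^2. \tag{9}
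$$
Conditions (3b) and (3c) now give
$$
\sum_s\|h_{[0,s]}\|^2_{M_s}\le\rho\gamma^2\|g\|^2. \tag{10}
$$
By (8) and (10),
$$
\sum_tg_t^\top L_t\Sigma_t^{1/2}\eta_t=\sum_sh_{[0,s]}^\top M_sq_s\le\sqrt\rho\,\gamma\|g\|\,\|e\| .
$$
Together with (6), this bounds the norm of the error sequence by $\gamma(\|d'\|+\sqrt\rho\,\|e\|)\le\sqrt{1+\rho}\,\gamma\|d\|$. $\Box$

We next pass to the dual of (3). For a probability vector $\nu$ on the trials, write $\nu[a,b]=\sum_{t=a}^b\nu_t$.

**Lemma 3.** *Program (3) attains its minimum $\rho_*$. There exist matrices $W_t\succeq0$, a probability vector $\nu$ and a random sequence $h$ such that $\rho_*\le\sum_t\operatorname{tr}W_t$ and*
$$
Y_s:=\sum_{t\le s}\Phi(s,t)W_t\Phi(s,t)^\top\preceq\mathbb E\,h_{[0,s]}h_{[0,s]}^\top,\qquad
\mathbb E\|h_{[a,b]}\|^2\le\nu[a,b] \tag{11}
$$
*for all $s$ and all $a\le b$.*

*Proof:* Taking $h$ supported at one time in (3b) shows that $M_s\preceq\rho I$. Also $\beta_{ab}\le\rho$. Thus the sublevel sets are compact. The program is strictly feasible: take $M_s=H_s^\top H_s+I$, then all $\beta_{ab}$ large, then $\rho$ large. Hence the minimum is attained, strong duality holds, and the dual optimum is attained.

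Use multipliers $W_t$ for (3a) and $\nu_t$ for (3c). Write the positive semidefinite multiplier for (3b) as the second moment matrix of a random $h$. The Lagrangian is
$$
\begin{aligned}
\sum_s\operatorname{tr}(H_sY_sH_s^\top)+\rho\Big(1-\sum_t\nu_t\Big)
&+\sum_s\operatorname{tr}\Big(M_s\big(\mathbb E\,h_{[0,s]}h_{[0,s]}^\top-Y_s\big)\Big)\\
&+\sum_{a\le b}\beta_{ab}\big(\nu[a,b]-\mathbb E\|h_{[a,b]}\|^2\big).
\end{aligned}
$$
It is bounded below exactly when $\sum_t\nu_t=1$ and (11) holds. Its infimum is then the first sum, which is at most $\sum_t\operatorname{tr}W_t$ by (5). $\Box$

The next two lemmas use only that the $F_t$ are contractions of $\mathbb R^n$. Since $F_{T-1}$ does not occur in (11), we set it to zero in these lemmas.

We regard $\nu$ as a clock. For a lag $\ell>0$, let $a_\ell(s)$ be the largest $a\in\{0,\dots,s\}$ with $\nu[a,s]>\ell$, or $-1$ if there is none. This index is nondecreasing in $s$ and nonincreasing in $\ell$, and $\nu[a_\ell(s)+1,s]\le\ell$. With $\Phi(s,-1)=0$, define
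$$
O_s^\ell=\Phi(s,a_\ell(s))\Phi(s,a_\ell(s))^\top .
$$
This matrix measures the part of the state that is older than $\ell$. The following lemma covers it by a few trajectories. The number needed, integrated over all lags, is linear in $n$.

**Lemma 4.** *For each $\delta>0$ there is a step function $\theta_\delta\ge0$, vanishing on $[1,\infty)$, with*
$$
\int_0^\infty\theta_\delta(\ell)\,d\ell=n\log_2(1+1/\delta) \tag{12}
$$
*and the following property. For every $\ell>0$ there is a list of at most $\theta_\delta(\ell)$ pairs $(t_i,u_i)$, with $\|u_i\|\le1$, such that for all $s$*
$$
O_s^\ell\preceq\delta I+2\bar O_s^{\ell,\delta},\qquad
\bar O_s^{\ell,\delta}:=\sum_{i:\,t_i\le s}\Phi(s,t_i)u_iu_i^\top\Phi(s,t_i)^\top. \tag{13}
$$

*Proof:* For $O\succeq0$ let $\varphi(O)=\log_2\det(I+O/\delta)$. If $F$ is a contraction and $D=(I-F^\top F)^{1/2}$, Sylvester's determinant identity gives
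$$
\varphi(O)-\varphi(FOF^\top)=-\log_2\det\big(I-D\,O(\delta I+O)^{-1}D\big). \tag{14}
$$
The right-hand side is nondecreasing in $O$, because $O(\delta I+O)^{-1}=I-\delta(\delta I+O)^{-1}$ is.

Fix $\ell$ and omit it from the notation. Put $O_0^-=0$ and $O_s^-=F_{s-1}O_{s-1}F_{s-1}^\top$. Then $O_s^-\preceq O_s\preceq I$. Define
$$
\theta_\delta(\ell)=\sum_s\big(\varphi(O_s)-\varphi(O_s^-)\big).
$$

We build the list greedily, maintaining $\bar O_s\preceq O_s$. At time $s$, start from $\bar O=F_{s-1}\bar O_{s-1}F_{s-1}^\top$, or from zero if $s=0$. Let $\Delta=O_s-\bar O\succeq0$. If some $x$ satisfies $x^\top\Delta x>x^\top(\delta I+\bar O)x$, append the pair $(s,u)$ with
$$
u=\Delta x/(x^\top\Delta x)^{1/2},
$$
replace $\bar O$ by $\bar O+uu^\top$, and repeat.

By Cauchy–Schwarz, $uu^\top\preceq\Delta$. Thus the invariant is preserved and $\|u\|\le1$. Moreover, $(x^\top u)^2>x^\top(\delta I+\bar O)x$ implies $u^\top(\delta I+\bar O)^{-1}u>1$. Each addition therefore raises $\varphi(\bar O)$ by more than one. The loop terminates, and at termination (13) holds.

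Both $\varphi(\bar O)$ and $\varphi(O)$ start at zero and return to zero after $F_{T-1}=0$ is applied. For each, the total increase equals the total decrease. By (14), every decrease for $\bar O$ is at most the corresponding decrease for $O$. Hence there are at most $\theta_\delta(\ell)$ additions.

It remains to prove (12). For $0\le a\le s$, let
$$
m(a,s)=\varphi\big(\Phi(s,a)\Phi(s,a)^\top\big)-\varphi\big(\Phi(s,a-1)\Phi(s,a-1)^\top\big).
$$
With $a_\ell(-1)=-1$, the difference $\varphi(O_s)-\varphi(O_s^-)$ is the sum of $m(a,s)$ over $a_\ell(s-1)<a\le a_\ell(s)$. This condition is equivalent to $\nu[a,s-1]\le\ell<\nu[a,s]$, which describes an interval of length $\nu_s$. Therefore
$$
\int_0^\infty\theta_\delta=\sum_s\nu_s\sum_{a=0}^sm(a,s)=\varphi(I)=n\log_2(1+1/\delta).\qquad\Box
$$

We now come to the central estimate. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ the Schatten $p$-norm, and $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$. The map $\mathcal T$ keeps the blocks on and below the diagonal and sets the others to zero.

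**Lemma 5.** *If (11) holds for matrices $W_t\succeq0$ and a probability vector $\nu$, then $\sum_t\operatorname{tr}W_t\le5595\,n$.*

*Proof:* **Step 1: choice of scales.** Let $\delta_r=128^{-(r+1)}$ for $r\ge0$, and $\ell_j=32^{j+\tau}$ for $j\in\mathbb Z$. By (12),
$$
\int_0^1\sum_k\ell_k\theta_{\delta_r}(\ell_k)\,d\tau=\frac{n\log_2(1+1/\delta_r)}{\ln32}\le\frac{8(r+1)n}{\ln32}.
$$
Since $\sum_r2^{-r}(r+1)=4$, we can fix $\tau\in[0,1]$ such that
$$
\sum_{r\ge0}2^{-r}\sum_k\ell_k\theta_{\delta_r}(\ell_k)\le\frac{32n}{\ln32}. \tag{15}
$$

**Step 2: a bound on $Y_s$ at each scale.** Fix $j,s$ and write $a_k=a_{\ell_k}(s)$. Since $a_k=-1$ once $\ell_k\ge1$,
$$
h_{[0,s]}=h_{[a_j+1,s]}+\sum_{k\ge j}\Phi(s,a_k)\,h_{[a_{k+1}+1,a_k]} .
$$
For $x\in\mathbb R^n$, Minkowski's inequality and (11) give
$$
(x^\top Y_sx)^{1/2}\le\sqrt{\ell_j}\,\|x\|+\sum_{r\ge0}\big(\ell_{j+r+1}\,x^\top O_s^{\ell_{j+r}}x\big)^{1/2}.
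$$
Apply (13) to term $r$ with $\delta=\delta_r$, and abbreviate $\bar O_s^{(j,r)}=\bar O_s^{\ell_{j+r},\delta_r}$. Because $\sum_r(\ell_{j+r+1}\delta_r)^{1/2}=\sqrt{\ell_j}$, we obtain
$$
(x^\top Y_sx)^{1/2}\le2\sqrt{\ell_j}\,\|x\|+\sum_{r\ge0}\big(64\,\ell_{j+r}\,x^\top\bar O_s^{(j,r)}x\big)^{1/2}.
$$
The Cauchy–Schwarz inequality with weights $1/2$ and $2^{-r-2}$ yields
$$
Y_s\preceq8\ell_jI+\sum_{r\ge0}2^{r+8}\ell_{j+r}\bar O_s^{(j,r)}. \tag{16}
$$

**Step 3: passage to a triangular matrix.** Let $D_s=(I-F_s^\top F_s)^{1/2}$. Define $J_t:\mathbb R^n\to\mathbb R^{nT}$ by letting block $s$ of $J_tx$ be $D_s\Phi(s,t)x$ for $s\ge t$, and zero for $s<t$. The squared norms of the blocks telescope, so $J_t$ is an isometry.

Let $P_s$ project onto the blocks with index at least $s$, and $\Pi_s$ onto those with index at most $s$. Then $P_sJ_t=J_s\Phi(s,t)$ for $t\le s$. The matrix
$$
U=\big[J_0W_0^{1/2}\ \cdots\ J_{T-1}W_{T-1}^{1/2}\big]
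$$
is block lower triangular and satisfies
$$
\|U\|_2^2=\sum_t\operatorname{tr}W_t,\qquad P_sU\Pi_sU^\top P_s=J_sY_sJ_s^\top .
$$

Form a matrix $G_j$ with one column $(2^{r+8}\ell_{j+r})^{1/2}J_tu$ for each $r\ge0$ and each pair $(t,u)$ in the list defining $\bar O^{(j,r)}$. There are finitely many columns, and none if $\ell_j\ge1$. Put $\sigma_j=\|G_j\|_{4/3}$. By concavity, $\operatorname{tr}(G_j^\top G_j)^{2/3}$ is at most the sum of the $2/3$ powers of the diagonal entries of $G_j^\top G_j$. Hence
$$
\ell_j^{1/3}\sigma_j^{4/3}\le2^{16/3}\sum_{r\ge0}2^{-r}\ell_{j+r}\theta_{\delta_r}(\ell_{j+r}),
$$
and (15) gives
$$
\sum_j\ell_j^{1/3}\sigma_j^{4/3}\le373\,n. \tag{17}
$$

**Step 4: a decomposition of $U$ at each scale.** Let $B=[\sqrt{8\ell_j}\,I\ \ G_j]$. From (16) and $J_sJ_s^\top\preceq P_s$,
$$
P_sU\Pi_sU^\top P_s\preceq P_sBB^\top P_s\qquad\text{for all }s. \tag{18}
$$
Write $U=B\Theta_0$, where $\Theta_0$ has upper part $U/\sqrt{8\ell_j}$ and lower part zero. The subspaces $\mathcal Y_s=\operatorname{range}(B^\top P_s)$ decrease with $s$. Inequality (18) says that $\|\Pi_s\Theta_0^\top y\|\le\|y\|$ for $y\in\mathcal Y_s$.

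Lemma 6 therefore provides a contraction $\Theta$ with $P_sB\Theta\Pi_s=P_sU\Pi_s$ for all $s$. Equivalently, $\mathcal T(B\Theta)=U$. Splitting $B\Theta$ according to the two parts of $B$, we get
$$
U=\mathcal T(X_j)+\mathcal T(Z_j),\qquad\|X_j\|\le\sqrt{8\ell_j},\qquad\|Z_j\|_{4/3}\le\sigma_j. \tag{19}
$$

**Step 5: summation over scales.** Put
$$
U_j=\mathcal T(Z_j-Z_{j+1})=\mathcal T(X_{j+1}-X_j).
$$
We have $2\|X_{j+1}-X_j\|^2\le16(1+\sqrt{32})^2\ell_j\le729\,\ell_j$. Lemma 7 in the Appendix then gives $\|U_j\|_4\le9\ell_j^{1/3}(\sigma_j+\sigma_{j+1})^{1/3}$. Since $U_j$ is triangular, Hölder's inequality yields
$$
\|\mathcal TZ_j\|_2^2-\|\mathcal TZ_{j+1}\|_2^2=\langle U_j,Z_j+Z_{j+1}\rangle\le9\ell_j^{1/3}(\sigma_j+\sigma_{j+1})^{4/3}.
$$
By (19), $\mathcal TZ_j\to U$ as $j\to-\infty$, while $Z_j=0$ for large $j$. Summing over $j$ and using (17),
$$
\|U\|_2^2\le9\cdot2^{1/3}(1+32^{-1/3})\sum_j\ell_j^{1/3}\sigma_j^{4/3}\le15\cdot373\,n=5595\,n.\qquad\Box
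$$

Combining these lemmas gives the main result.

**Theorem 1.** *Let Algorithm 1 be run with an optimal solution of (3). For every model (1), every target $L$ and every $d$,*
$$
\sum_{t=0}^{T-1}\|L_t(\bar x_t-x_t^\circ)\|^2\le(1+\rho_*)\,\gamma_*(L)^2\,\|d\|^2,\qquad
\rho_*\le\min\{5595\,n,\ (1+\log_2T)^2\}.
$$
*In particular, its gain is at most $75\sqrt n\,\gamma_*(L)$ for all targets simultaneously.*

*Proof:* Lemma 2 gives the first inequality. Lemmas 3 and 5 give $\rho_*\le5595n$, and $1+5595n\le75^2n$.

The logarithmic bound is the standard dyadic argument. Let $\lambda=1+\lfloor\log_2T\rfloor$. Each interval $[0,s]$ is a disjoint union of at most $\lambda$ dyadic intervals contained in $[0,T-1]$, and each trial lies in at most $\lambda$ such intervals. Take $M_s=H_s^\top H_s$. Set $\beta_{ab}=\lambda$ on dyadic intervals and zero otherwise. Cauchy–Schwarz and (5) give (3b), and (3c) holds with $\rho=\lambda^2$. $\Box$

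For the time-invariant models of [7], the filter can also be taken time-invariant.

**Corollary 1.** *Let $(A,C,Q,V)$ be constant, and let $\Sigma_0\succ0$ be a stabilizing fixed point of the Riccati recursion (2). There is a matrix $R\succeq0$ such that Algorithm 1 with $R_t\equiv R$ has gain at most $75\sqrt n\,\gamma_*(L)$ for every horizon and every target sequence.*

*Proof:* Here $F,H$ are constant and $F$ is stable. Put $\rho=5595n$. Let $M_s^{(N)}\preceq\rho I$ be optimal for horizon $N$, and let $M$ be a limit point of $N^{-1}\sum_sM_s^{(N)}$. Averaging (3a) over $t$ and passing to the limit gives
$$
R:=\sum_{k\ge0}(F^k)^\top(M-H^\top H)F^k\succeq0 .
$$

Fix a horizon $T$, and extend the sequences $e,g,h$ from the proof of Lemma 2 by zero. Inequality (9) then holds on all intervals, and is preserved when $g$ and $h$ are delayed. Thus (3b) and (3c) give
$$
\sum_{s<S}\|h_{[0,s]}\|^2_{M^{(N)}_{s+i}}\le\rho\gamma^2\|g\|^2,\qquad0\le i\le N-S.
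$$
Average over $i$, let $N\to\infty$ along the chosen subsequence, and then let $S\to\infty$. This proves (10) for the constant matrix $M$, with the sum over all $s\ge0$.

Equation (7) remains valid for all $t\ge0$. The energy inequality following it shows that $\eta_t=R\kappa_t$ is bounded for $t\ge T$. Since $F$ is stable, (8) holds with infinite sums. The proof of Lemma 2 now applies unchanged. $\Box$

**Remark 3.** The bounds of [7] have the form $c_1(\text{comparator loss})+c_2(\text{drift})+c_3\|\bar x_0\|^2$. Fix positive constants $c_1,c_2,c_3$ and absorb them into the weights. If any player who knows the target can guarantee such a bound, then Algorithm 1 guarantees $75^2n$ times that bound without knowing the target.

## III. Comparison with the $H_\infty$ Setting

This section shows that an $H_\infty$ filter which knows the target can keep an advantage of $\sqrt n$ over every target-blind filter.

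**Theorem 2.** *For every $n$ and $\varepsilon>0$ there is a model with $n$ states and the following property. For every target-blind filter, linear or not, there is a scalar target $L$ with $\gamma_*(L)\le1+\varepsilon$ on which the filter has gain at least $\sqrt n$.*

*Proof:* Let $m\ge2$ be an integer and $T=m^n$. For $k=1,\dots,n$, divide the trials into consecutive blocks of length $m^k$, called blocks of level $k$.

Take $\Sigma_0=V_t=I$. Let $A_t$ be diagonal, with entry $k$ equal to zero if $t$ ends a block of level $k$, and one otherwise. Put $Q_t=I-A_t$ and $C_t=m(I-A_t)$. On a block $\mathcal B$ of level $k$, coordinate $k$ of the state has a constant value $x_{\mathcal B}$. These values are distinct coordinates of $d$, and each is observed only at the last trial of its block.

Assign a sign $s_{\mathcal B}$ to each block. Let entry $k$ of the row vector $L_t$ be $s_{\mathcal B}|\mathcal B|^{-1/2}$, where $\mathcal B$ is the block of level $k$ containing $t$. Then
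$$
\{L_t\bar x_t\}_t=\sum_{\mathcal B}s_{\mathcal B}x_{\mathcal B}\,\phi_{\mathcal B},\qquad\phi_{\mathcal B}=|\mathcal B|^{-1/2}\mathbf 1_{\mathcal B}.
$$

We first bound $\gamma_*(L)$. Let $d\in\mathcal N_s$. For a block ending before $s$, the number $-mx_{\mathcal B}$ equals the corresponding coordinate of $v$. The vectors $\phi_{\mathcal B}$ of one level are orthonormal, so these blocks together contribute norm at most $\sqrt n\,\|d\|/m$. The $n$ blocks containing $s$ have Gram matrix $(m^{-|k-k'|/2})_{k,k'}$, whose norm is at most $1+2/(\sqrt m-1)$. Later blocks do not contribute before time $s+1$. By Lemma 1,
$$
\gamma_*(L)\le\frac{\sqrt n}{m}+\Big(1+\frac2{\sqrt m-1}\Big)^{1/2}\le1+\varepsilon
$$
for large $m$, whatever the signs.

Now draw the signs independently and uniformly. Take $x_{\mathcal B}=s_{\mathcal B}|\mathcal B|^{1/2}$, and set all other coordinates of $d$ to zero. Then $\|d\|^2=nT$ and $L_t\bar x_t=n$ for every $t$.

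The estimate $x_t^\circ$ depends only on the signs of blocks ending before $t$. The row $L_t$ has mean zero and is independent of those signs. Thus $\mathbb E\,L_t(\bar x_t-x_t^\circ)=n$, and the expected loss is at least $n^2T=n\|d\|^2$. Some choice of signs attains at least this loss. $\Box$

**Remark 4.** By Theorems 1 and 2, the best factor that target-blind filters can guarantee on all models with $n$ states lies between $\sqrt n$ and $75\sqrt n$. Nonlinearity and unlimited memory can improve this guarantee by at most a constant factor.

## IV. Example

We close with an exactly solvable example showing that the KF needs a correction, even with one output and one constant target.

**Proposition 1.** *For every $n$ and $\varepsilon>0$ there is a time-invariant model with $n$ states and scalar output, and a constant scalar target $L$, such that for all large $T$ we have $\gamma_*(L)\le1+\varepsilon$ while the KF has gain at least $2n-\varepsilon$.*

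*Proof:* Let $m\ge2$ and $\alpha_i=1-m^{-i}$. For $k\ge0$, let $f_k\in\mathbb R^n$ have entries $(1-\alpha_i^2)^{1/2}\alpha_i^k$, and put $\Gamma=\sum_{k\ge0}f_kf_k^\top$. This matrix has unit diagonal and $|\Gamma_{ij}|\le2m^{-|i-j|/2}$, so $\Gamma\to I$ as $m\to\infty$. Choose
$$
A=\operatorname{diag}(1/\alpha_i),\qquad C=f_0^\top A,\qquad Q=0,\qquad V=1,\qquad\Sigma_0=\Gamma^{-1}.
$$
Since $A^{-1}f_k=f_{k+1}$, the recursion (2) gives $\Sigma_t=\Gamma^{-1}$ and $\Gamma\hat x_t=\sum_{k<t}f_ky_{t-1-k}$.

Take $\bar x_t=0$ and $y_t=1$, so that $\|d\|^2=T$. Then $\hat x_t\to x_\infty=\Gamma^{-1}\sum_kf_k$. The numbers $\mu_i=(1-\alpha_i^2)^{1/2}(x_\infty)_i$ are the unique solution of
$$
\sum_i\frac{\mu_i}{1-\alpha_i\alpha_j}=\frac1{1-\alpha_j},\qquad j=1,\dots,n.
$$
They are therefore the coefficients in the partial fraction expansion
$$
\frac1{1-z}\prod_j\frac{z-\alpha_j}{1-\alpha_jz}=\frac1{1-z}-\sum_i\frac{\mu_i}{1-\alpha_iz}.
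$$
Computing the residue at $1/\alpha_i$ gives
$$
|\mu_i|=(1+\alpha_i)\prod_{j\ne i}\frac{1-\alpha_i\alpha_j}{|\alpha_i-\alpha_j|}\ge1+\alpha_i .
$$
Let $S=\operatorname{diag}(\operatorname{sign}\mu_i)$ and $L=f_0^\top S$. As $T\to\infty$, the lower limit of the KF gain is at least $Lx_\infty=\sum_i|\mu_i|\ge\sum_i(1+\alpha_i)$.

On the other hand, for $d\in\mathcal N_s$,
$$
\|d\|^2\ge\bar x_0^\top\Gamma\bar x_0+\sum_{t<s}(C\bar x_t)^2=\bar x_s^\top\Gamma\bar x_s,\qquad
\sum_{t\le s}(L\bar x_t)^2\le\bar x_s^\top S\Gamma S\bar x_s .
$$
Lemma 1 gives $\gamma_*(L)^2\le\|\Gamma\|\,\|\Gamma^{-1}\|$. Taking $m$ large proves both claims. $\Box$

## V. Conclusion and Future Works

This paper determined, up to an absolute constant, the worst-case price of estimating the state without knowing the target. The price is $\sqrt n$ in the gain. It is attained by a linear filter with twice the memory of the KF, while the KF itself can lose a factor of order $n$.

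The constant $75$ has not been optimized, and program (3) gives a certificate for each particular model. For time-varying models, the design uses the matrices of the whole horizon. It is open whether $O(\sqrt n)$ is possible when those matrices are revealed one trial at a time. The lower bound of Theorem 2 uses a time-varying model and target, and the optimal order for constant targets also remains open.

## Appendix

The analysis uses two facts about block triangular matrices. The first is the finite-dimensional form of Arveson's distance formula.

**Lemma 6** (Arveson [11], Parrott [12])**.** *Let $G:\mathcal X\to\mathcal Y$ be a linear map between finite-dimensional Euclidean spaces. Let $\{\mathcal X_s\}$ and $\{\mathcal Y_s\}$ be finite chains of subspaces, one increasing and the other decreasing in $s$. Then there is a linear map $\Theta:\mathcal X\to\mathcal Y$ with*
$$
P_{\mathcal Y_s}\Theta P_{\mathcal X_s}=P_{\mathcal Y_s}GP_{\mathcal X_s}\ \text{ for all }s,\qquad\|\Theta\|=\max_s\|P_{\mathcal Y_s}GP_{\mathcal X_s}\|,
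$$
*where $P_{\mathcal X_s}$ and $P_{\mathcal Y_s}$ are the orthogonal projections.*

**Lemma 7.** *If $U=\mathcal T(X)=\mathcal T(Z)$, then $\|U\|_4^3\le2\|X\|^2\|Z\|_{4/3}$.*

*Proof:* Assume $U\ne0$. Write $UU^\top=\Lambda+\Lambda^\top$, where $\Lambda$ consists of the strictly lower blocks of $UU^\top$ and half of its diagonal blocks. Then $\|\Lambda\|_2\le\|U\|_4^2/\sqrt2$. The product $\Lambda U$ is block lower triangular, so
$$
\|U\|_4^4=2\langle U,\Lambda U\rangle=2\langle X,\Lambda U\rangle\le2\|X\|\,\|\Lambda\|_2\|U\|_2\le\sqrt2\,\|X\|\,\|U\|_4^2\|U\|_2 .
$$
Hence $\|U\|_4^4\le2\|X\|^2\|U\|_2^2$. Finally, $\|U\|_2^2=\langle U,Z\rangle\le\|U\|_4\|Z\|_{4/3}$. $\Box$

## References

[1] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[2] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Automat. Control*, vol. 36, 1991.

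[3] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[4] O. Sabag and B. Hassibi, "Regret-optimal filtering for prediction and estimation," arXiv:2101.10357.

[5] G. Goel and B. Hassibi, "Regret-optimal estimation and control," arXiv:2106.12097.

[6] B. Hassibi and T. Kailath, "$H_\infty$ bounds for least-squares estimators," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[7] S. Yasini and K. Pelckmans, "Worst-case prediction performance analysis of the Kalman filter," arXiv:1611.02050.

[8] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064.

[9] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364.

[10] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: From output to state estimation," arXiv:2603.27159.

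[11] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[12] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Funct. Anal.*, vol. 30, 1978.

[13] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[14] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[15] "Hardy's inequalities with matrix weights," arXiv:2612.22148.

[16] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[17] M. Christ and A. Kiselev, "Maximal functions associated to filtrations," *J. Funct. Anal.*, vol. 179, 2001.

[18] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *Proc. APPROX/RANDOM*, 2016.

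[19] G. Pisier, "Interpolation between $H^p$ spaces and non-commutative generalizations. I," *Pacific J. Math.*, vol. 155, 1992.
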